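# PREDICTIVE RECURSION WITH SELF-TUNED WEIGHTS IS CONSISTENT FOR EVERY KERNEL WHEN THE INITIAL DIVERGENCE IS FINITE

Claude

*Autonomous unpublished manuscript*

SUMMARY. Published consistency theorems for Newton's recursive estimator of a mixing distribution assume a finite parameter space or moment bounds on likelihood ratios. I give an explicit rule that computes each weight of the recursion from the past data and makes these assumptions unnecessary. For every dominated kernel on every measurable parameter space, and for independent and identically distributed data, the excess Kullback–Leibler divergence of the fitted mixture tends to zero almost surely and in mean, provided that it is finite at the start. The model may be misspecified. No deterministic weight sequence has this property. The proof rests on an ascent inequality for a single update that holds without regularity conditions.

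*AMS subject classification.* Primary 62G20; secondary 62G07, 62L20.

*Keywords and phrases.* Mixing distribution, stochastic approximation, adaptive step size, reverse information projection, self-consistency.

## 1. Mixture Models without Regularity Conditions

Let $p(x|\phi)$, $\phi\in\Phi$, be a jointly measurable family of probability densities with respect to a $\sigma$-finite measure $\mu$. A distribution $G$ on $\Phi$ determines the mixture density
$$c(x,G)=\int p(x|\phi)\,dG(\phi).$$
Observations $x_1,x_2,\ldots$ are independent with common law $P$ and $\mu$-density $m$. One wants to find the mixture closest to $m$ and, when $m=c(\cdot,F)$, to recover $F$. Two examples indicate the generality that is needed.

1. $\Phi=\mathbb R$, and $x$ is a pair of Gamma variables with known shape and common rate $e^\phi$. This is the gene expression model of Newton (2002). Its parameter space is not compact.

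2. $\Phi=(0,\infty)$, and $x$ is uniform on $(0,\phi)$. The mixtures are the nonincreasing densities (Williamson, 1956). Here likelihood ratios can be infinite.

Predictive recursion (Newton, Quintana and Zhang, 1998; Newton and Zhang, 1999) fits such models in one pass, using an initial guess $F_0$ and weights $w_n$. Newton (2002) took $\Phi$ finite and the kernel bounded away from zero and infinity. He argued that the estimates have a limit which, if it is nonrandom, solves a self-consistency equation. Ghosh and Tokdar (2006) filled a gap in the finite case, and Tokdar, Martin and Ghosh (2009) treated more general spaces.

The strongest published results that I know allow misspecification and take $\Phi$ compact. Martin and Tokdar (2009) assume a continuous kernel, $\sum w_n=\infty$, $\sum w_n^2<\infty$, and
$$\sup_{\phi,\phi'}\int\{p(x|\phi)/p(x|\phi')\}^2\,dP(x)<\infty. \tag{1}$$
Dixit and Martin (2021) take $w_n=\lambda/(n+1)$ with $\lambda<2/9$ and weaken (1) to
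$$\sup_{\phi}\int\{p(x|\phi)/c(x,F_0)\}^2\,dP(x)<\infty. \tag{2}$$
Neither result covers the two examples without truncating $\Phi$.

In this paper the update is left as it is, and only the choice of weights changes. Suppose that the excess divergence of the initial guess is finite. I first show that compactness, the moment bounds and $\sum w_n^2<\infty$ can all be replaced by the convergence of one series whose terms are observed as the algorithm runs (Theorem 1). A simple feedback rule forces that series to converge while $\sum w_n$ diverges, which gives strong consistency for every kernel (Theorem 2). The rule also yields an error bound whose constants do not depend on the model (Theorem 3).

When the initial divergence is infinite, an average of the iterates is still consistent in $L_1$ for every density in the closure of the model (Theorem 4). Finally, I exhibit one compact model in which every deterministic weight sequence fails for some data distribution (Theorem 5), so the feedback cannot be dispensed with.

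## 2. Predictive Recursion with Self-Tuned Weights

Write $c_n=c(\cdot,F_n)$ and $r(\phi;x,H)=p(x|\phi)/c(x,H)$. The recursion is
$$dF_n(\phi)=\{1-w_n+w_n\,r(\phi;x_n,F_{n-1})\}\,dF_{n-1}(\phi). \tag{3}$$
I assume throughout that $c_0>0$ $P$-almost everywhere, since otherwise the first step may be undefined. Then $0<c(x,H)<\infty$ for $P$-almost every $x$ whenever $H$ is equivalent to $F_0$. Weights are called *predictable* if each $w_n\in(0,1)$ is a measurable function of $x_1,\ldots,x_{n-1}$. Put
$$u_n=\frac{w_n}{1-w_n},\qquad W_n=\sum_{i\le n}w_i,\qquad U_n=\sum_{i\le n}u_i .$$
Because $1-w_n=1/(1+u_n)\ge e^{-u_n}$, one always has $F_n\ge e^{-U_n}F_0$.

For $w\in(0,1)$, with $u=w/(1-w)$ and $r=r(\cdot\,;x,H)$, define the *overwrite fraction*
$$A(w,H,x)=\int\frac{wr}{1-w+wr}\;r\,dH=\int\frac{ur^2}{1+ur}\,dH. \tag{4}$$
Since $\int r\,dH=1$, Jensen's inequality gives $w\le A<1$. Let
$$a_n=A(w_n,F_{n-1},x_n),\qquad b_n=A(w_n,F_0,x_n),\qquad d_n=(a_n+b_n)/4,$$
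so that $w_n/2\le d_n<1/2$. Fix any $\beta>1$. The *self-tuned weights* are
$$w_1=\frac14,\qquad w_{n+1}=w_n\{1-d_n+\varepsilon(W_n)\},\qquad \varepsilon(t)=\frac{\beta-1}{4(1+t)^{\beta}}. \tag{5}$$
Lemma 4 below shows that they stay in $(0,1/2]$. Three comments explain the rule.

1. *Interpretation.* The ratio $wr/(1-w+wr)$ is the share of the updated mass at $\phi$ that was contributed by the new observation, and $A$ is the posterior mean of this share. It is near one when a single observation swamps what had been learned about the parameter values it favours. Rule (5) lowers the weight when overwriting exceeds the allowance $\varepsilon(W_n)$, and raises it when overwriting falls short.

2. *Cost.* Each step needs three integrals over $\Phi$ besides the usual normalizing constant. No observation is stored or revisited.

3. *Antecedents.* Data-dependent steps in stochastic approximation go back at least to Kesten (1958). For finite $\Phi$, (3) is the Soft-Bayes algorithm of Orseau, Lattimore and Legg (2017). They also work with the odds $u$, and they tune the step from observed likelihood ratios. Their bounds concern cumulative loss and depend on the size of $\Phi$.

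## 3. Sampling Theory

Write $\mathrm{KL}$ for Kullback–Leibler divergence. For $R\ge1$, let $\mathcal G_R$ be the set of distributions $G\ll F_0$ with $1/R\le dG/dF_0\le R$, and let $\mathcal G=\bigcup_R\mathcal G_R$. The *model* $\mathcal M$ is the closure in $L_1(\mu)$ of $\{c(\cdot,G):G\in\mathcal G\}$. For a density $q$ put $\ell(q)=\int\log(q/c_0)\,dP$, and abbreviate $\ell(c(\cdot,G))$ to $\ell(G)$. The *initial excess divergence* is
$$K_0=\sup_{G\in\mathcal G}\ell(G)\in[0,\infty].$$
When it is finite, put $K(G)=K_0-\ell(G)$ and $K_n=K(F_n)$. This is the maximal description gain of Lardy, Grünwald and Harremoës (2024). It can be finite even when every mixture has infinite divergence from $m$.

LEMMA 1. *(a) $\mathcal M$ contains $c(\cdot,G)$ for all $G\ll F_0$. It contains $c(\cdot,G)$ for every $G$ if $\Phi$ is a separable metric space, $F_0$ has full support, and each $p(x|\cdot)$ is lower semicontinuous.*

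*(b) If $K_0<\infty$, then $\ell(q)$ is well defined and at most $K_0$ for every $q\in\mathcal M$.*

*(c) If $K_0<\infty$, there is a function $c^*>0$, unique up to $P$-null sets, with $\int\log(c^*/c_0)\,dP=K_0$ and the following property: if $H_k\ll F_0$ and $K(H_k)\to0$, then $\int|\log\{c(x,H_k)/c^*(x)\}|\,dP\to0$.*

The function $c^*$ is the reverse information projection of $P$ on the model. Part (c) is due to Li (1999) and Lardy *et al.* (2024); a short proof is included for completeness. By (a) and (b), $0\le K_n\le K_0+U_n$. If $\mathrm{KL}(m,c_0)<\infty$, then $K_0\le\mathrm{KL}(m,c_0)$ and
$$K_n=\mathrm{KL}(m,c_n)-\inf_{q\in\mathcal M}\mathrm{KL}(m,q). \tag{6}$$

PROOF OF LEMMA 1: (a) If $g=dG/dF_0$, the distributions with $F_0$-densities proportional to $\min(g,k)+1/k$ belong to $\mathcal G$ and converge to $G$ in total variation. Their mixtures therefore converge in $L_1(\mu)$.

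For the second claim, partition $\Phi$ into countably many Borel sets, each inside a ball of radius $1/k$. Spread the $G$-mass of each set over its ball in proportion to $F_0$. The resulting $G_k\ll F_0$ converge weakly to $G$, so $\liminf c(x,G_k)\ge c(x,G)$ for each $x$. Dominated convergence gives $\int\{c(x,G)-c(x,G_k)\}^+d\mu\to0$, and this integral is half the $L_1$ distance.

(b) Choose $G_k\in\mathcal G$ with $c(\cdot,G_k)\to q$ almost everywhere. For $0<\delta<1$, Fatou's lemma applied to $\delta F_0+(1-\delta)G_k\in\mathcal G$ gives
$$\int\log\{\delta+(1-\delta)q/c_0\}\,dP\le K_0 .$$
Thus $\log^+(q/c_0)$ is integrable and $\ell(q)\le K_0-\log(1-\delta)$. Let $\delta\to0$.

(c) Let $G,H\ll F_0$ have finite $\ell$, and put $z=\log\{c(\cdot,G)/c(\cdot,H)\}$. By Jensen's inequality and (b),
$$\log\cosh\Big(\tfrac12\int|z|\,dP\Big)\le\int\log\cosh(z/2)\,dP=\ell\Big(\frac{G+H}2\Big)-\frac{\ell(G)+\ell(H)}2\le\frac{K(G)+K(H)}2 .$$
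So whenever $K(H_k)\to0$, the functions $\log\{c(\cdot,H_k)/c_0\}$ are Cauchy in $L_1(P)$, and all such sequences have the same limit. Call it $\log(c^*/c_0)$. □

An EM step cannot decrease the likelihood (Dempster, Laird and Rubin, 1977). The next lemma bounds the amount by which an update from a single observation can do so on average.

LEMMA 2. *Let $H$ be equivalent to $F_0$, let $w\in(0,1)$ and $u=w/(1-w)$, and let $H_x$ be the result of updating $H$ by (3) with observation $x$ and weight $w$. Then*
$$\iint\log\frac{c(y,H_x)}{c(y,H)}\,dP(y)\,dP(x)\ \ge\ -3u\int A(w,H,x)\,dP(x).$$

A Taylor expansion of the left side would call for moments such as (1) or (2). The proof avoids them by truncating twice before expanding.

PROOF OF LEMMA 2: Write $r_x=r(\cdot\,;x,H)$, $A_x=A(w,H,x)$ and $\bar A=\int A_x\,dP$. Then
$$\frac{c(y,H_x)}{c(y,H)}=\frac{1+u\rho(x,y)}{1+u},\qquad\rho(x,y)=\int r_xr_y\,dH .$$
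Define the following bounded functions of $\phi$:
$$s_x=\frac{r_x}{1+ur_x},\qquad S=\int s_x\,dP(x),\qquad h=\frac{2}{\max(2,S)} .$$
From (4),
$$\int s_x\,dH=1-A_x,\qquad\int s_x^2\,dH\le A_x/u .$$
Also $h\le1$, $Sh\le2$ and $S^2h\ge2S-1$. The last inequality holds because $S^2h$ equals either $S^2$ or $2S$.

Put $\sigma(x,y)=\int s_xs_yh\,dH$, so that $0\le\sigma\le\rho$. Its mean satisfies
$$\iint\sigma\,dP\,dP=\int S^2h\,dH\ge\int(2S-1)\,dH=1-2\bar A .$$
By the Cauchy–Schwarz inequality,
$$\sigma(x,y)^2\le\Big(\int s_yh\,dH\Big)\Big(\int s_x^2s_yh\,dH\Big)\le\int s_x^2s_yh\,dH .$$
Integration over $y$ gives
$$\int\sigma(x,y)^2\,dP(y)\le\int s_x^2Sh\,dH\le2A_x/u .$$
Since $\log(1+t)\ge t-t^2/2$ for $t\ge0$,
$$\iint\log(1+u\rho)\,dP\,dP\ge\iint\log(1+u\sigma)\,dP\,dP\ge u(1-2\bar A)-u\bar A .$$
Subtract $\log(1+u)\le u$ to finish. □

Let $E_{n-1}$ denote conditional expectation given $x_1,\ldots,x_{n-1}$. From now on a bar on a variable with index $n$ denotes its $E_{n-1}$-expectation. For predictable weights and $K_0<\infty$, Lemma 2 reads
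$$E_{n-1}K_n\le K_{n-1}+3u_n\bar a_n. \tag{7}$$
This limits how much the fit can deteriorate. To show that it improves, fix $G\in\mathcal G_R$ and follow
$$D_n=\mathrm{KL}(G,F_n)\in[0,\ \log R+U_n].$$

LEMMA 3. *For predictable weights, $K_0<\infty$ and $G\in\mathcal G_R$,*
$$E_{n-1}D_n\le D_{n-1}-u_n\{K_{n-1}-K(G)\}+R^4(1+U_{n-1})\,u_n\bar b_n. \tag{8}$$

PROOF OF LEMMA 3: Put
$$v(\phi)=u_n\,r(\phi;x_n,G),\qquad z=\log\frac{c(x_n,G)}{c_{n-1}(x_n)},\qquad\alpha=A(w_n,G,x_n).$$
From (3) and (4),
$$D_{n-1}-D_n=\int\log(1+ve^z)\,dG-\log(1+u_n),\qquad\int v\,dG=u_n,\qquad\int\frac{v^2}{1+v}\,dG=u_n\alpha. \tag{9}$$
To bound $\alpha$, write $g=dG/dF_0$, $r_0=r(\cdot\,;x_n,F_0)$ and $\lambda=c(x_n,G)/c_0(x_n)\ge1/R$. Then $g/\lambda\le R^2$ and $\lambda+u_nr_0\ge(1+u_nr_0)/R$, so
$$\alpha=\int\frac g\lambda\,\frac{u_nr_0^2}{\lambda+u_nr_0}\,dF_0\le R^3b_n. \tag{10}$$
Neither (9) nor (10) uses the finiteness of $K_0$.

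The function $z\mapsto\log(1+ve^z)$ is convex. Its tangent at zero, together with $\log(1+v)\ge v/(1+v)$, gives
$$\log(1+ve^z)\ge(1+z)\frac v{1+v}.$$
By (9), $\int v/(1+v)\,dG=u_n(1-\alpha)$. Hence
$$D_{n-1}-D_n\ge u_n(1-\alpha)(1+z)-u_n=u_nz-u_n\alpha(1+z).$$
Now $1+z\le1+\log R+U_{n-1}\le R(1+U_{n-1})$ and $E_{n-1}z=K_{n-1}-K(G)$. With (10), this gives (8). □

Two martingale facts will be used. The first is the theorem of Robbins and Siegmund (1971). Let $Z_n$ be adapted and $\xi_n,\zeta_n$ predictable, all finite and nonnegative, with $E_{n-1}Z_n\le Z_{n-1}+\xi_n-\zeta_n$. Then, almost surely on $\{\sum\xi_n<\infty\}$, $Z_n$ has a finite limit and $\sum\zeta_n<\infty$.

The second is that adapted variables $Y_n\in[0,1]$ satisfy, almost surely,
$$\tfrac12\sum_{i\le n}\bar Y_i-O(1)\le\sum_{i\le n}Y_i\le2\sum_{i\le n}\bar Y_i+O(1). \tag{11}$$
Indeed, $e^{-y}\le1-y/2$ and $e^y\le1+2y$ on $[0,1]$. So $\exp\sum_{i\le n}(\bar Y_i/2-Y_i)$ and $\exp\sum_{i\le n}(Y_i-2\bar Y_i)$ are nonnegative supermartingales, and their paths are almost surely bounded.

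THEOREM 1. *Let the weights be predictable and let $K_0<\infty$. Then $K_n\to0$ almost surely on the event*
$$\Omega_0=\Big\{\sum w_n=\infty,\ \ \sum w_nd_n<\infty\Big\}.$$

The plan of the proof is to use one divergence to obtain a limit and the other to identify it. That plan comes from Tokdar *et al.* (2009) and Martin and Tokdar (2009). Inequalities (7) and (8) are what allow it to work without moment conditions.

PROOF OF THEOREM 1: Since $d_n\ge w_n/2$, on $\Omega_0$ we have $w_n\to0$ and $u_n/w_n\to1$. By (11) with $Y_n=w_nd_n$, the series $\sum u_n(\bar a_n+\bar b_n)$ converges almost surely on $\Omega_0$. By (7) and the Robbins–Siegmund theorem, $K_n$ has a finite limit $K_\infty$ there.

Fix $G\in\mathcal G_R$, and put $J_n=D_n/(1+U_n)$ and $\gamma_n=u_n/(1+U_n)$. As $U_n$ is predictable, (8) gives
$$E_{n-1}J_n\le J_{n-1}+\big[R^4u_n\bar b_n+\gamma_n\{K(G)-K_{n-1}\}^+\big]-\gamma_n\{K_{n-1}-K(G)\}^+ .$$
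On $\Omega_0\cap\{K_\infty>K(G)\}$ the bracketed terms are summable. The subtracted terms are then summable too, so $\sum\gamma_n<\infty$ almost surely on that event.

But $U_n\to\infty$ on $\Omega_0$, and so for each $k$,
$$\sum_{n=k+1}^N\gamma_n\ge\frac{U_N-U_k}{1+U_N}\to1\qquad(N\to\infty).$$
Thus $\sum\gamma_n=\infty$, and the event is null. Apply this to a sequence $G_k\in\mathcal G$ with $K(G_k)\to0$. □

For deterministic weights, Theorem 1 already gives $K_n\to0$ under the moment conditions of §1, with no topological assumption. By Jensen's inequality, either (1) or (2) implies $K_0<\infty$. Also $A\le u\int r^2\,dH$.

- Under (1), Jensen's inequality bounds $\iint r^2\,dH\,dP$ uniformly in $H$. So $\bar d_n=O(u_n)$, and $\sum w_n=\infty$, $\sum w_n^2<\infty$ suffice.
- Under (2), with $w_n=\lambda/(n+1)$, the density $c_{n-1}$ is at least a constant times $n^{-\lambda}c_0$. So $\bar d_n=O(n^{2\lambda-1})$, and every $0<\lambda<1/2$ is allowed.

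It remains to show that rule (5) gives $\Omega_0$ probability one in every model. Define
$$\Lambda(t)=\frac54+\int_0^t(1+s)\varepsilon(s)\,ds .$$
Then $\Lambda(t)=o(t)$ as $t\to\infty$, and $\Lambda$ is bounded if $\beta>2$.

LEMMA 4. *Along every data sequence for which the recursion is defined, the self-tuned weights satisfy $0<w_n\le1/2$ and*
$$\sum_n w_nd_n\le\frac12,\qquad\sum_n w_n^2\le1,\qquad\sum_{i\le n}(1+W_{i-1})w_id_i\le\Lambda(W_n). \tag{12}$$
*Moreover $W_n\to\infty$ almost surely, whether or not $K_0$ is finite.*

PROOF OF LEMMA 4: The weights are positive because $d_n<1/2$. Rewrite (5) as
$$w_id_i=w_i-w_{i+1}+w_i\varepsilon(W_i). \tag{13}$$
The function $\varepsilon$ is decreasing with integral $1/4$. Summing (13) gives, for each $n$ in turn,
$$w_{n+1}+\sum_{i\le n}w_id_i\le\frac14+\int_0^{W_n}\varepsilon(s)\,ds\le\frac12 .$$
This proves $w_n\le1/2$ and the first bound in (12). The second follows from $w_n\le2d_n$. For the third, multiply (13) by $1+W_{i-1}$ and use
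$$\sum_{i\le n}(1+W_{i-1})(w_i-w_{i+1})\le w_1+\sum_{i=2}^nw_{i-1}w_i\le\frac54$$
together with
$$(1+W_{i-1})w_i\varepsilon(W_i)\le\int_{W_{i-1}}^{W_i}(1+s)\varepsilon(s)\,ds .$$

Next, $1-d+\varepsilon\ge(1+\varepsilon)(1-d)\ge(1+\varepsilon)e^{-2d}$ for $0\le d\le1/2$. Since $w_{n+1}/w_1\le2$, taking logarithms in (5) gives
$$n\log\{1+\varepsilon(W_n)\}\le\log2+2\sum_{i\le n}d_i. \tag{14}$$
I claim that $\bar d_n\to0$ along every path with $\sum w_n<\infty$. Given the claim, (11) makes the right side of (14) $o(n)$ on almost all such paths, while the left side grows linearly. So these paths form a null set.

To prove the claim, fix such a path. Then $u_n\to0$, and $F_n\ge\theta F_0$ with $\theta=\prod(1-w_i)>0$. Consecutive estimates differ by at most $w_n$ in total variation, so $F_n$ converges in total variation to some $F_\infty$. Define
$$\eta_n(\phi)=\int_{\{c_0>0\}}\frac{u_np(x|\phi)}{\theta c_0(x)+u_np(x|\phi)}\,p(x|\phi)\,d\mu(x).$$
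Then $0\le\eta_n\le1$, and $\eta_n(\phi)\to0$ for each $\phi$ by dominated convergence. Hence $\int\eta_n\,dF_\infty\to0$, and therefore $\int\eta_n\,dF_{n-1}\to0$. Using $c_{n-1}\ge\theta c_0$ twice,
$$\theta\int_{\{c_0>0\}}A(w_n,F_{n-1},x)\,c_0\,d\mu\le\int_{\{c_0>0\}}\int\frac{u_np(x|\phi)^2}{c_{n-1}(x)+u_np(x|\phi)}\,dF_{n-1}\,d\mu\le\int\eta_n\,dF_{n-1}.$$
So $A(w_n,F_{n-1},\cdot)\to0$ in measure under $c_0\,d\mu$. The same holds under $P$, which is absolutely continuous with respect to $c_0\,d\mu$. As $A\le1$, it follows that $\bar a_n\to0$. The same argument with $F_0$ in place of $F_{n-1}$ gives $\bar b_n\to0$. □

THEOREM 2. *Use the self-tuned weights (5). For every kernel, every $F_0$ and every $P$ as in §§1–2 with $K_0<\infty$, almost surely*
$$K_n\to0\qquad\text{and}\qquad\int|\log(c_n/c^*)|\,dP\to0 .$$
*In particular, if $\mathrm{KL}(m,c_0)<\infty$, then almost surely*
$$\mathrm{KL}(m,c_n)\to\inf_{q\in\mathcal M}\mathrm{KL}(m,q),$$
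*and the limit is zero when $m\in\mathcal M$.*

PROOF OF THEOREM 2: Lemma 4 shows that $\Omega_0$ has probability one. Apply Theorem 1, Lemma 1(c) and (6). □

The finiteness hypothesis cannot be omitted. Suppose that $\sup_\phi p(x|\phi)<\infty$ for each $x$. Then each $dF_n/dF_0$ is bounded, whatever the weights, so $\mathrm{KL}(m,c_0)=\infty$ forces $\mathrm{KL}(m,c_n)=\infty$ for all $n$. For such kernels and $m\in\mathcal M$, the self-tuned recursion is therefore Kullback–Leibler consistent *if and only if* $\mathrm{KL}(m,c_0)<\infty$.

The limit $c^*$ is nonrandom. With some topology, one also obtains Newton's self-consistency equation and the convergence of $F_n$ itself.

COROLLARY 1. *In the setting of Theorem 2, let $\Phi$ be a locally compact separable metric space, let $F_0$ have full support, and let each $p(x|\cdot)$ be continuous and vanish at infinity. Then, almost surely, every subsequence of $(F_n)$ has a further subsequence converging weakly to a distribution. Every such limit $F_\infty$ maximizes $\ell$ over all distributions and satisfies*
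$$\int\frac{p(x|\phi)}{c(x,F_\infty)}\,dP(x)\le1\ \text{ for all }\phi,\quad\text{with equality for }F_\infty\text{-almost all }\phi. \tag{15}$$
*If $m=c(\cdot,F)$ for exactly one distribution $F$, then $F_n\to F$ weakly, almost surely.*

PROOF OF COROLLARY 1: Work on a path where the conclusion of Theorem 2 holds. Every subsequence has a further subsequence converging vaguely to a measure $F_\infty$ of mass $\lambda\le1$. Along it, $c_n(x)\to c(x,F_\infty)$ for all $x$. Thus $c(\cdot,F_\infty)=c^*$ $P$-almost everywhere, and $\lambda>0$. By Lemma 1,
$$K_0\ge\ell(F_\infty/\lambda)=K_0-\log\lambda .$$
So $\lambda=1$, the convergence is weak, and $F_\infty$ is a maximizer.

Comparing $F_\infty$ with its mixture with a point mass at $\phi$ gives, for $0<\delta\le1/2$,
$$\int\delta^{-1}\log\{1-\delta+\delta\,r(\phi;x,F_\infty)\}\,dP(x)\le0 .$$
The integrand is at least $-2$, so Fatou's lemma gives the inequality in (15) as $\delta\to0$. The left side of (15) has $F_\infty$-integral one, which gives the equality. Finally, if $m=c(\cdot,F)$, then $0\le\ell(F)\le\ell(F_\infty)<\infty$. This forces $\mathrm{KL}(m,c(\cdot,F_\infty))=0$, and so $F_\infty=F$. □

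The progress of the algorithm can be measured by the observed total weight $W_n$. Let $\tau(t)=\min\{n:W_n\ge t\}$, which is almost surely finite by Lemma 4.

THEOREM 3. *Use the self-tuned weights, and let $K_0<\infty$.*

*(a) For all $t\ge1$, $R\ge1$ and $G\in\mathcal G_R$,*
$$EK_{\tau(t)}\le3K(G)+49R^4\,\frac{\Lambda(t+1)}t .$$

*(b) $EK_n\to0$.*

*(c) If $\beta>2$ and $K(G)=0$ for some $G\in\mathcal G$, then $K_n=O(1/W_n)$ almost surely. Suppose in addition that, for some $\kappa\in(0,1]$ and $B<\infty$, one has $\int A(w,H,x)\,dP\le Bw^\kappa$ for all $w\le1/2$ and all $H$ equivalent to $F_0$. Then $K_n=O(n^{-\kappa/(\kappa+\beta)})$ almost surely.*

For instance, take $\beta=3$ and $m=c(\cdot,F)$ with $F\in\mathcal G_R$. Part (a) gives $E\,\mathrm{KL}(m,c_{\tau(t)})\le86R^4/t$ for every kernel. The difficulty of the model enters only through the number of observations $\tau(t)$.

The rule does not need to know $\kappa$. Under (1) one may take $\kappa=1$, and suitable $\beta$ then gives any exponent below $1/3$. This is the range of exponents in Martin and Tokdar (2009), from whom I take the idea of multiplying $K_n$ by the cumulative weight. I do not claim that these exponents are optimal.

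PROOF OF THEOREM 3: Here $w_n\le u_n\le2w_n\le1$, so $U_n\le1+U_{n-1}\le2(1+W_{n-1})$. Put $V_n=U_nK_n+D_n$. Adding $U_n$ times (7) to (8) gives
$$E_{n-1}V_n\le V_{n-1}+2w_nK(G)+48R^4(1+W_{n-1})w_n\bar d_n. \tag{16}$$

(a) Write $\tau=\tau(t)$. The event $\{n\le\tau\}$ is determined by $x_1,\ldots,x_{n-1}$, and $W_\tau\le t+1/2$. Multiply (16) by the indicator of that event, take expectations, and sum over $n\le N$. By (12),
$$EV_{\min(\tau,N)}\le\log R+(2t+1)K(G)+48R^4\Lambda(t+1).$$
Now use Fatou's lemma, $V_\tau\ge tK_\tau$ and $\log R\le R^4\Lambda(t+1)$.

(b) On $\{\tau>n\}$ we have $K_n\le K_0+2t$. On $\{\tau\le n\}$, write $K_n$ as $K_\tau$ plus the later increments, and apply (7) with $3u_i\bar a_i\le24w_i\bar d_i$. This gives
$$EK_n\le(K_0+2t)\Pr(\tau>n)+EK_\tau+24\,E\sum_{i>\tau}w_id_i .$$
The first term vanishes as $n\to\infty$. Then let $t\to\infty$. The second term tends to zero by (a), since $K(G)$ can be arbitrarily small. The third does so by (12) and dominated convergence, since $\tau\ge2t$.

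(c) By (12), the last terms in (16) have a sum with finite expectation. The Robbins–Siegmund theorem shows that $V_n$ converges, and $W_nK_n\le V_n$.

Under the additional assumption, $\bar d_i\le Bw_i^\kappa/2$. By (11) and concavity,
$$\sum_{i\le n}d_i\le Bn^{1-\kappa}W_n^\kappa+O(1).$$
Since $W_n\ge1/4$, (14) yields $nW_n^{-\beta}=O(n^{1-\kappa}W_n^\kappa)$. That is, $1/W_n=O(n^{-\kappa/(\kappa+\beta)})$. □

When $K_0=\infty$, I have not determined whether $c_n$ itself converges in $L_1$. The weighted average $\widetilde F_n=W_n^{-1}\sum_{i\le n}w_iF_{i-1}$ needs no finiteness condition.

THEOREM 4. *Use the self-tuned weights. For every $m\in\mathcal M$, $\ \|c(\cdot,\widetilde F_n)-m\|_1\to0$ almost surely.*

PROOF OF THEOREM 4: Fix $G\in\mathcal G_R$. In the notation of (9), put $L_n=\min(e^z,3)$. Then
$$\log(1+ve^z)\ge\frac{vL_n}{1+3v}\ge vL_n-\frac{9v^2}{1+v}.$$
So (9) and (10) give
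$$u_n(L_n-1)\le D_{n-1}-D_n+9R^3u_nb_n .$$
By (12), the partial sums of the right side are bounded above, and the martingale $\sum u_i(L_i-\bar L_i)$ is bounded in $L_2$. Hence $\sum_{i\le n}u_i(\bar L_i-1)$ is almost surely bounded above.

For $y>0$ one has
$$\{(1-1/y)^+\}^2\le\min(y,3)+1/y-2,$$
as is seen by treating $y\le1$, $1<y\le3$ and $y>3$ separately. Substitute $y=m/c_{i-1}$ and integrate against $P$. Since $\int(c_{i-1}/m)\,dP\le1$ and $\int(1-c_{i-1}/m)^+dP=\frac12\|c_{i-1}-m\|_1$, Jensen's inequality gives
$$\tfrac14\|c_{i-1}-m\|_1^2\le\int\min(m/c_{i-1},3)\,dP-1\le\bar L_i-1+\tfrac32\|c(\cdot,G)-m\|_1 .$$
The last step uses $\min(y,3)-\min(\lambda y,3)\le3(1-\lambda)^+$ with $\lambda=c(\cdot,G)/m$.

Since $U_n\to\infty$, almost surely
$$\limsup_n\frac1{U_n}\sum_{i\le n}u_i\|c_{i-1}-m\|_1^2\le6\,\|c(\cdot,G)-m\|_1 .$$
The right side tends to zero along a suitable sequence in $\mathcal G$. The result follows from convexity and $w_i/W_n\le2u_i/U_n$. □

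## 4. Examples

4.1. *Binomial and Gamma Mixtures.* For finite $\Phi$ and a strictly positive initial guess, $K_0\le-\log\min_\phi F_0(\{\phi\})$. So Theorem 2 and Corollary 1 hold with no bounds on the kernel.

For binomial mixtures on $[0,1]$, with $F_0$ of full support, the sample space is finite and again $K_0<\infty$ for every $P$. If $P$ is the empirical distribution of a data set, as in the resampling scheme of Newton (2002, §4.3), every limit of the self-tuned recursion is a nonparametric maximum likelihood estimate.

In the Gamma model of §1, write $x=(y,z)$, $s=y+z$ and $\theta=e^\phi$. With known shape $k$,
$$p(x|\phi)\propto(yz)^{k-1}\theta^{2k}e^{-\theta s}.$$
This is continuous in $\phi$ and vanishes as $\phi\to\pm\infty$. Uniqueness of Laplace transforms makes the mixing distribution identifiable. Let $\theta$ have a Gamma law with shape $k_0$ and rate $\nu$ under $F_0$, which is the form of initial guess used by Newton. Then
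$$\frac{\sup_\phi p(x|\phi)}{c_0(x)}=C\,s^{-2k}(\nu+s)^{2k+k_0}$$
for a constant $C$, so $K_0<\infty$ whenever $\int|\log s|\,dP<\infty$. Under the model, $\log s+\phi$ is the logarithm of a Gamma variable. Corollary 1 therefore gives $F_n\to F$ weakly, almost surely, for every $F$ on $\mathbb R$ with a finite mean.

4.2. *Monotone Densities and Arbitrary Densities.* The kernel $\phi^{-1}1\{0<x<\phi\}$ is lower semicontinuous in $\phi$ and bounded by $1/x$. Let $F_0$ have full support on $(0,\infty)$. By Lemma 1(a), $\mathcal M$ contains every nonincreasing density $m$ on $(0,\infty)$. For each of these, the self-tuned recursion has $\mathrm{KL}(m,c_n)\to0$ almost surely if and only if $\mathrm{KL}(m,c_0)<\infty$. Dixit and Martin (2021) restrict $\phi$ to a compact interval away from zero and bound the resulting bias. No such restriction is needed here.

Next take the normal kernel $N(\xi,\sigma^2I)$ on $\mathbb R^d$, with $F_0$ of full support on $\{(\xi,\sigma)\}=\mathbb R^d\times(0,\infty)$. Every density is an $L_1$ limit of its Gaussian convolutions, so $\mathcal M$ is the set of all densities. Thus $\mathrm{KL}(m,c_n)\to0$, almost surely and in mean, for every density $m$ on $\mathbb R^d$ with $\mathrm{KL}(m,c_0)<\infty$. No smoothness of $m$ and no lower bound on $\sigma$ is required.

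4.3. *A Model That Defeats All Deterministic Weights.* Let $\Phi=\prod_{j\ge1}\{1,\ldots,j\}$, and let $F_0$ make the coordinates independent and uniform. An observation is a pair $(j,k)$ with $1\le k\le j$, and
$$p((j,k)|\phi)=2^{-j}\,1\{\phi_j=k\}$$
with respect to counting measure. In words, a randomly chosen coordinate of $\phi$ is revealed. The space $\Phi$ is compact, and the kernel is bounded and continuous.

THEOREM 5. *In this model, for every deterministic sequence $w_n\in(0,1)$ there is a $P$ with $K_0<\infty$ and $\liminf K_n>0$ almost surely. If $\sum w_n=\infty$, one can have $K_0=0$ and $K_n\to\infty$ almost surely.*

PROOF OF THEOREM 5: The observation $(j,k)$ multiplies $F_{n-1}$ by a function of $\phi_j$ alone. So the coordinates remain independent, and only the $j$th marginal changes. Denoting that marginal by $f_{n,j}$, the change is
$$f_{n,j}(k')=(1-w_n)f_{n-1,j}(k')+w_n1\{k'=k\}.$$

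If $\sum w_n<\infty$, let $P$ be the point mass at $(2,1)$. Then $K_0=\log2$, and
$$K_n=-\log\Big\{1-\tfrac12\prod_{i\le n}(1-w_i)\Big\}$$
has a positive limit.

If $\sum w_n=\infty$, choose $n_1<n_2<\cdots$ with $W_{n_l}\ge8^l$. Then choose $j_1<j_2<\cdots$ with $j_l\ge2n_{l+1}$ and $j_l\ge n_{l+1}\log j_l$. Let $P$ give mass $2^{-l}/j_l$ to each pair $(j_l,k)$. For $G$ with marginals $g_j$, and bounded below by a positive multiple of $F_0$,
$$-\ell(G)=\sum_{l\ge1}2^{-l}\Delta_l(G),\qquad\Delta_l(G)=-\frac1{j_l}\sum_{k=1}^{j_l}\log\{j_l\,g_{j_l}(k)\}\ge0 .$$
Hence $K_0=0$, and $K_n\ge2^{-l}\Delta_l(F_n)$ for every $l$.

Let $S_l$ be the total weight of those among the first $n_l$ observations that reveal coordinate $j_l$. Its mean is at least $4^l$, and its variance is at most its mean. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely $S_l\ge4^l/2$ for all large $l$.

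Take such an $l$ and $n_l\le n\le n_{l+1}$. At least half of the pairs $(j_l,k)$ have not been observed by time $n$, and for these $j_lf_{n,j_l}(k)\le e^{-S_l}$. At most $n_{l+1}$ have been observed, and for these $j_lf_{n,j_l}(k)\le j_l$. Therefore $\Delta_l(F_n)\ge S_l/2-1$, and
$$K_n\ge2^{-l}(4^{l-1}-1).$$
This bound tends to infinity. □

In the second case the model is wrong only about how often each coordinate is revealed, and that factor cancels from (3). Replace $2^{-j}$ in the kernel by the probability of coordinate $j$ under $P$. The recursion is unchanged, and the model, which now depends on the weights, is correctly specified with $F=F_0$. So for every deterministic sequence with $\sum w_n=\infty$ there is a correctly specified model in which the recursion starts at the truth and yet $\mathrm{KL}(m,c_n)\to\infty$ almost surely. With the weights (5), Theorem 2 gives $\mathrm{KL}(m,c_n)\to0$ in that same model.
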